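# Sharper Differentially Private Top-$k$ Selection: Pruning at the Locally Optimal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Zhang (2024) accelerate the joint exponential mechanism for private top-$k$ selection by pruning: all sequences whose loss exceeds a threshold $\tau\approx k\ln d/\varepsilon$ are treated alike. This threshold is the same for every histogram. We ask how low it can be on a given histogram if the sequences above it are discarded outright.

We determine the answer under $(\varepsilon,\delta)$-differential privacy, up to constant factors in the local minimax sense. It depends on three counts: the small gaps among the top scores, the contested places at the end of the list, and the outsiders competing for those places. An $O(d\log d)$-time algorithm privately publishes a threshold no larger than this one and never errs by more. On an explicit family of histograms its error is $\tilde O(k^{1/4})$, against $\Omega(\sqrt k)$ for peeling and $\Omega(k)$ for the joint mechanism.

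## 1 Introduction

In private top-$k$ selection, each person votes for any subset of $d$ items, and we must list approximately the $k$ most popular items in order. Two mechanisms lead the published comparisons. CDP-Peel [DR19] selects one item at a time. It is $(\varepsilon,\delta)$-private and has error $\tilde O(\sqrt k/\varepsilon)$, which is nearly optimal in the worst case [BU17, SU17]. Joint [GJMR22] samples the whole sequence at once. It is $\varepsilon$-private and has loss $O(k\ln d/\varepsilon)$.

Wu and Zhang [WZ24] make Joint much faster by truncating its loss at this worst-case bound. Their experiments also show that the bound says little about individual datasets. When the top scores are far apart, Joint often beats CDP-Peel. When they are crowded, CDP-Peel usually wins. They explain this informally by the gaps between scores, but their pruning threshold ignores the gaps.

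> *Research Question: On a given histogram, what is the smallest threshold such that a private algorithm can discard every sequence of larger loss?*

A purely private algorithm has the same support on all inputs, so the question belongs to $(\varepsilon,\delta)$-privacy.

**Our Contributions.** We identify this threshold, $\tau^*(h)$, in terms of the counters that Wu and Zhang use for sampling.

- We give an $O(d\log d)$-time algorithm whose $\ell_\infty$ error is below $\tau^*(h)$ with probability one. It also publishes a bound on its own error (Theorem 4.2).
- Unless our algorithm is exact on $h$, every private algorithm can incur loss $\Omega(\tau^*(h))$ on some histogram within distance $3\tau^*(h)$ of $h$. The same holds in expectation, up to an additive $O(\ln(1/\delta)/\varepsilon)$ (Corollary 5.2).
- We give histograms on which $\tau^*(h)$ is polynomially smaller than the losses of both Joint and CDP-Peel (Claim 6.1).

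Roughly, the factor $\sqrt k$ of peeling is replaced by the square root of the number of gaps smaller than the error itself. Our results are theoretical, and the constants are large.

**Organization.** Section 2 defines the problem and Section 3 collects standard facts. Section 4 gives the algorithm, Section 5 the lower bound, and Section 6 the comparison with earlier work.

## 2 Problem Description

Let $d\ge2$ and $1\le k\le d$. A histogram $h\in\mathbb N^d$ gives item $i$ the score $h[i]$. We write $h_{(j)}$ for the $j$-th largest score and call $h_{(j)}-h_{(j+1)}$ the $j$-th *gap*. For a sequence $s=(s_1,\dots,s_k)$ of distinct items, define the *loss* and the *$\ell_\infty$ error* by
$$\mathcal E(h,s)=\max_{j\in[k]}\big(h_{(j)}-h[s_j]\big),\qquad \mathcal E_\infty(h,s)=\max_{j\in[k]}\big|h_{(j)}-h[s_j]\big|.$$
Wu and Zhang bound the first and plot the second. We prove the upper bound for $\mathcal E_\infty$ and the lower bound for $\mathcal E\le\mathcal E_\infty$, so both results apply to both measures.

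*Privacy Guarantee.* Histograms $h,h'$ are neighbors if $h'-h$ or $h-h'$ lies in $\{0,1\}^d$. Write $Y\preceq_{\varepsilon,\delta}Y'$ if $\Pr[Y\in E]\le e^\varepsilon\Pr[Y'\in E]+\delta$ for every event $E$. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathcal M(h)\preceq_{\varepsilon,\delta}\mathcal M(h')$ for all neighbors.

Between neighbors, all scores and all order statistics over fixed sets of items move by at most one, in the same direction. Hence *the difference of any two of them changes by at most one*.

*Local Benchmark.* In the spirit of [AD20], we compare against algorithms designed for a neighborhood of the input:
$$\mathrm{OPT}_h(R)=\inf_{\mathcal M\ (\varepsilon,\delta)\text{-DP}}\ \max_{\|h'-h\|_\infty\le R}\mathbb E\,\mathcal E(h',\mathcal M(h')).$$
Always returning the top-$k$ sequence of $h$ shows that $\mathrm{OPT}_h(R)\le2R$.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/e$, $L=\ln(1/\delta)$ and $\lambda=L/\varepsilon$.

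## 3 Preliminaries

### 3.1 Privacy Tools

**Fact 3.1 (Composition).** Let $Y\preceq_{\varepsilon_1,\delta_1}Y'$. Suppose the second-stage outputs satisfy $W_y\preceq_{\varepsilon_2,\delta_2}W'_y$ for all $y$ outside a set that $Y$ hits with probability at most $\delta_3$. Then $(Y,W_Y)\preceq_{\varepsilon_1+\varepsilon_2,\ \delta_1+\delta_2+\delta_3}(Y',W'_{Y'})$.

**Fact 3.2 (Group Privacy [DR14]).** If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $h,h'$ are at most $g$ neighbor steps apart, then $\mathcal M(h)\preceq_{g\varepsilon,\ \delta e^{g\varepsilon}/\varepsilon}\mathcal M(h')$.

**Fact 3.3 (Truncated Laplace Noise, cf. [GDGK20]).** For $\rho\ge L$, let $\mathrm{TLap}(\rho)$ have density proportional to $e^{-L|x|/\rho}$ on $[-\rho,\rho]$. If $\xi\sim\mathrm{TLap}(\rho)$ and $|v|\le1$, then $\xi\preceq_{L/\rho,\ 3\delta L/\rho}\xi+v$.

**Fact 3.4 (Exponential Mechanism [MT07]).** If each utility $u_j$ changes by at most $\Delta$ between neighbors, then sampling $j$ with probability proportional to $e^{\varepsilon u_j}$ is $(2\Delta\varepsilon,0)$-DP.

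Appendix A verifies Facts 3.1 and 3.3 in the forms stated.

### 3.2 Joint Mechanism

Joint samples $s$ with probability proportional to $e^{-\varepsilon\mathcal E(h,s)/2}$. The pruned version, FastJoint [WZ24], replaces $\mathcal E$ by $\min(\mathcal E,\tau)$. Its implementation uses the counters
$$C_{r,j}=|\{i\in[d]:h[i]\ge h_{(j)}-r\}|,\qquad r\ge0,\ j\in[k].$$

**Fact 3.5 ([GJMR22, WZ24]).** Exactly $\prod_{j\in[k]}(C_{r,j}-j+1)$ sequences have loss at most $r$.

## 4 Algorithm

Only three statistics of the counters turn out to matter.

**Definition 4.1.** For $r\ge0$, let
$$m_r=|\{j\in[k]:C_{r,j}>j\}|,\qquad a_r=|\{j\in[k]:C_{r,j}>k\}|,\qquad b_r=C_{r,k}-k.$$
With $\langle x\rangle=\min(x,\sqrt{xL})$, define
$$\Gamma_h(r)=\langle m_r\rangle+\langle a_r\rangle\ln(8+b_r/a_r),$$
where the second term is $0$ if $a_r=0$.

Thus $m_r$ counts the gaps of size at most $r$ among the first $k$. The number $a_r\le m_r$ counts the top-$k$ items within $r$ of the best outsider, and $b_r$ counts the outsiders within $r$ of the $k$-th item.

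**Theorem 4.2.** There are an absolute constant $c_1\ge2$ and an $(\varepsilon,\delta)$-DP algorithm, using $O(d\log d)$ time and $O(d)$ space, whose output $(\hat\tau,s)$ satisfies, with probability one,
$$\mathcal E_\infty(h,s)\ \le\ \hat\tau\ <\ \tau^*(h):=\min\big\{R\in\mathbb N:\ \varepsilon R\ge c_1\,(L+\Gamma_h(R))\big\}.$$

*Simplification.* On every histogram, $\tau^*=O\big((\langle k\rangle\ln(8+d/k)+L)/\varepsilon\big)$. On favorable ones it does not depend on $k$ or $d$. For example, suppose that at most $m$ gaps of $h$ are smaller than a large constant times $(\sqrt{mL}+L)/\varepsilon$. Then $\tau^*=O((\sqrt{mL}+L)/\varepsilon)$.

*Road map.* Section 4.1 constructs bounded noise whose privacy cost depends only on the coordinates that can affect the output. Section 4.2 states the algorithm and analyzes its choice of noise width. Section 4.3 selects the $k$ items, and Section 4.4 orders them.

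### 4.1 Tapered Noise

We cannot afford to reveal which scores are close to others. We therefore need a single bounded noise distribution that protects every small set of coordinates at the optimal rate.

For $w\ge10\lambda$, define $\mathrm{Taper}(w)$ on $[-w,w]^d$ as follows. Draw a secret cutoff $t=4\lambda+\xi$, where $\xi\sim\mathrm{TLap}(\lambda)$. Given $t$, draw the coordinates independently from the density
$$f_t(x)=\frac{(w-|x|)^2}{Z_t}\,\mathbf 1[|x|\le w-t],\qquad Z_t=\tfrac23(w^3-t^3).$$

**Lemma 4.3.** Let $X\sim\mathrm{Taper}(w)$ and $\|u-u'\|_\infty\le1$. Suppose that on the box $u+[-w-1,w+1]^d$, a function $\Phi$ depends only on a set $I$ of at most $\varepsilon^2w^2/L$ coordinates. Then $\Phi(u+X)\preceq_{60\varepsilon,\,4\delta}\Phi(u'+X)$.

*Proof.* It suffices to show that $X_I\preceq_{60\varepsilon,4\delta}X_I+v$ for $v\in[-1,1]^I$. Fix $t$. We have $3\lambda\le t\le5\lambda\le w/2$, so $Z_t\ge w^3/2$.

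We compare $X_I$ under cutoff $t$ with $X_I+v$ under cutoff $t-1$. The second support contains the first. At coordinate $i$, the log-ratio of the densities is
$$\ln\frac{f_t(X_i)}{f_{t-1}(X_i-v_i)}=\ln\frac{Z_{t-1}}{Z_t}+W_i,\qquad W_i=-2\ln(1+D_i),\quad D_i=\frac{|X_i|-|X_i-v_i|}{w-|X_i|}.$$
Since $Z_{t-1}-Z_t\le2t^2$, the first terms sum to at most $4|I|t^2/w^3\le2\varepsilon^2t/L\le10\varepsilon$.

Next, $|D_i|\le1/t\le1/3$ and $\mathbb E D_i^2\le2w/Z_t\le4/w^2$. Symmetry and the identity $|x-v_i|+|x+v_i|-2|x|=2(|v_i|-|x|)_+$ give
$$-\mathbb E D_i=\frac1{Z_t}\int(|v_i|-|x|)_+(w-|x|)\,dx\le\frac2{w^2}.$$
For $|D_i|\le1/3$ we have $W_i\le-2D_i+2D_i^2$ and $|W_i|\le3|D_i|$. Therefore
$$\mathbb EW_i\le12/w^2,\qquad\mathbb EW_i^2\le36/w^2,\qquad|\lambda W_i|\le1.$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, and $\lambda\ge1$, we get $\mathbb Ee^{\lambda W_i}\le e^{48\lambda^2/w^2}$. Since $|I|\le Lw^2/\lambda^2$, independence and Markov's inequality give
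$$\Pr\Big[\sum_{i\in I}W_i>49\varepsilon\Big]\le e^{48L-49L}=\delta.$$
So the comparison holds with parameters $(59\varepsilon,\delta)$ for each $t$. Finally, $t-1\preceq_{\varepsilon,3\delta}t$ by Fact 3.3, and Fact 3.1 completes the proof. ∎

### 4.2 Threshold Search

**Algorithm 1 (LocalPrune).** Each step uses fresh randomness.

1. *Threshold.* For $t=0,1,\dots$, let $r_t=150\lambda\cdot2^t$ and draw $\xi_t\sim\mathrm{TLap}(r_t)$. Let $r$ be the first $r_t$ with $L+\Gamma_h(4r_t+\xi_t)\le\varepsilon r_t/150$.
2. *Clear winners.* If $k=d$, let $S_1=[d]$. Otherwise draw $X\sim\mathrm{Taper}(r)$ and let $S_1=\{i:h[i]-h_{(k+1)}+X_i>r+1\}$. Set $q=k-|S_1|$ and $V=[d]\setminus S_1$.
3. *Contested places.* Choose a set $S_2$ of $q$ items from $V$, as in Lemma 4.7.
4. *Ordering.* Draw $X\sim\mathrm{Taper}(r)$. Let $s$ list $S_1\cup S_2$ in decreasing order of $h[i]+X_i$.
5. *Output.* If $\mathcal E_\infty(h,s)>6r$, replace $s$ by a true top-$k$ sequence. Return $(6r,s)$.

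For the analysis, fix neighbors $h,h'$. All counts refer to $h$. We say a step *costs* $(\varepsilon',\delta')$ if its output on $h$ is $\preceq_{\varepsilon',\delta'}$ its output on $h'$, given any earlier outputs that are possible on $h$. The outputs of Steps 1–4 are $r$, $S_1$, $S_2$ and $s$.

**Lemma 4.4.** Both terms of $\Gamma$ are nondecreasing in $m_r$, $a_r$ and $b_r$. Consequently $\Gamma_h$ is nondecreasing, and $\Gamma_{h'}(r)\le\Gamma_h(r+1)$.

*Proof.* Only the dependence on $a$ needs checking. We have $\langle a\rangle=\sqrt a\cdot\sqrt{\min(a,L)}$. The derivative of $\sqrt a\ln(8+b/a)$ is at least $(\frac12\ln8-1)/\sqrt a>0$. The last claim holds because $C_{r,j}$ on $h'$ is at most $C_{r+1,j}$ on $h$. ∎

**Lemma 4.5.** Step 1 costs $(\varepsilon,\delta)$. Its output always satisfies
$$L+\Gamma_h(3r)\le\varepsilon r/150,\qquad\text{and hence}\qquad 3m_{3r}\le\varepsilon^2r^2/L.\tag{1}$$
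Moreover, $6r<R$ for every $R$ with $\varepsilon R\ge1800(L+\Gamma_h(R))$.

*Proof.* Let $\rho_t(h)$ be the least $x\ge0$ with $L+\Gamma_h(x)>\varepsilon r_t/150$, or $\infty$ if there is none. Test $t$ passes exactly when $4r_t+\xi_t<\rho_t(h)$. By Lemma 4.4, $\rho_t(h)$ and $\rho_t(h')$ are both infinite or differ by at most one. So test $t$ costs $(L/r_t,\,3\delta L/r_t)$, and these geometric series sum to at most $(\varepsilon,\delta)$.

The first part of (1) holds because $\xi_t\ge-r_t$. The second follows from $\sqrt{mL}\le L+\langle m\rangle$.

Given $R$, let $B=150(L+\Gamma_h(R))/\varepsilon$, so that $r_0\le B\le R/12$. Some $r_t$ lies in $[B,2B)$. Its test passes if reached, because $4r_t+\xi_t\le R$. Thus $6r<12B\le R$. ∎

### 4.3 Selecting the Items

**Lemma 4.6.** Step 2 costs $(60\varepsilon,4\delta)$, and $S_1$ is contained in every top-$k$ set. If $q\ge1$, then with $b=b_{3r}$:

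1. all scores in $V$ are at most $h_{(k)}+2r+1$;
2. at least $q$ scores in $V$ are $\ge h_{(k)}$, and at most $q+b$ are $\ge h_{(k)}-3r$;
3. $q\le a_{3r}$ and $\langle q\rangle\ln(8+b/q)\le\varepsilon r/150$.

*Proof.* Assume $k<d$, and let $u_i=h[i]-h_{(k+1)}$. Under perturbations of size at most $r+1$, items with $u_i\le0$ are never taken, and items with $u_i>2r+2$ always are. At most $a_{3r}\le m_{3r}$ items remain, so Lemma 4.3 applies by (1).

Every item of $S_1$ has $u_i>0$, and every item of $V$ has $u_i\le2r+1$. This gives the containment, the first two claims, and $q\le a_{3r}$. The last inequality follows from (1) and Lemma 4.4. ∎

The $b$ outsiders may be far too many for Lemma 4.3. When $q$ is large, we find a range of scores across which the number of candidates only doubles, and then subsample until $O(q)$ candidates remain.

**Lemma 4.7.** Step 3 can be implemented at cost $(64\varepsilon,7\delta)$ so that, except with probability $3\delta$, every score in $S_2$ is at least $h_{(k)}-r$.

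*Proof.* If $q=0$, take $S_2=\varnothing$.

*Case I: $1\le q\le L$.* For a $q$-subset $T\subseteq V$, let $\ell(T)=h_{(k)}-\min_{i\in T}h[i]$. Sample $S_2$ with weights $e^{-\varepsilon\ell(T)}\mathbf 1[\ell(T)\le r]$. The score guarantee then always holds.

Let $Z,Z'$ be the total weights on $h,h'$. Both are at least $1$, since $V$ omits only $k-q$ items. By Lemma 4.6, the number of sets with $\ell\le r+1$ on $h$ is at most
$$\binom{q+b}q\le e^{2q\ln(8+b/q)}\le e^{\varepsilon r/75}.$$
Consider the sets with $r-1<\ell\le r+1$ on $h$. On either histogram, their total weight is at most $e^{\varepsilon r/75-\varepsilon(r-1)}\le\delta$. All other weights change by a factor of at most $e^\varepsilon$. Hence $Z'\le(e^\varepsilon+\delta)Z$, and for every event $E$,
$$\Pr\nolimits_h[E]\le\delta+e^\varepsilon(e^\varepsilon+\delta)\Pr\nolimits_{h'}[E]\le e^{2\varepsilon}\Pr\nolimits_{h'}[E]+4\delta.$$

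*Case II: $q>L$.* Let $w=10\sqrt{qL}/\varepsilon$, $x=r/(15w)$ and $J=\lceil2x\rceil$. For $0\le j\le J$, take the $(2^jq)$-th largest score in $V$, subtract $h_{(k)}$, and clip the result to $[-r,0]$. Call this $z_j$, with $z_j=-r$ if $|V|<2^jq$. Then proceed as follows.

- Sample $j\in\{0,\dots,J-1\}$ with probability proportional to $e^{\varepsilon(z_j-z_{j+1})}$.
- Form $U$ by keeping each item of $V$ independently with probability $\min(1,8/2^j)$.
- Draw $X\sim\mathrm{Taper}(w)$, and let $S_2$ be the $q$ items of $U$ with the largest $h[i]+X_i$. If $|U|<q$, use the $q$ items of $V$ with the smallest indices instead.

Sampling $j$ costs $(4\varepsilon,0)$ by Fact 3.4, and forming $U$ costs nothing.

Lemma 4.6 gives $x\ge\ln(8+b/q)>2$. Hence $r/J\ge6w$ and $2^Jq>q+b$, and we have $z_0=0$ and $z_J=-r$. The $J$ drops $z_j-z_{j+1}$ sum to $r$, so by Jensen's inequality their weights sum to at least $Je^{6\varepsilon w}$. Therefore
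$$\Pr[z_j-z_{j+1}<3w]\le e^{-3\varepsilon w}\le\delta.$$

Suppose the drop is at least $3w$. Call the top $2^jq$ items of $V$ *high*, and those outside the top $2^{j+1}q$ *low*. Since $z_j>-r$, there are $2^jq$ high items, with scores at least $h_{(k)}+z_j$. Since $z_{j+1}<0$, low items have scores at most $h_{(k)}+z_{j+1}$.

Either $U$ contains all high items, or it contains $8q$ of them in expectation. It contains at most $16q$ non-low items in expectation. By Chernoff bounds, except with probability $2e^{-q}\le2\delta$, it contains at least $q$ high items and at most $100q=\varepsilon^2w^2/L$ non-low items.

In that event, no perturbation of size $w+1$ brings a low item into $S_2$, because $3w>2w+2$. Lemma 4.3 applies with $I$ the non-low items of $U$, and Fact 3.1 gives the total cost. Each selected score is at least $h_{(k)}+z_j-2w\ge h_{(k)}-r$. ∎

### 4.4 Ordering the Items

**Lemma 4.8.** Step 4 costs $(60\varepsilon,4\delta)$. If every score in $S_2$ is at least $h_{(k)}-r$, then $\mathcal E_\infty(h,s)\le6r$.

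*Proof.* Let $I$ consist of the items of $S=S_1\cup S_2$ whose score is within $2r+2$ of another score in $S$. Perturbations of size $r+1$ cannot change a comparison involving an item outside $I$. So on the box of Lemma 4.3, the order depends only on the coordinates in $I$.

Each item of $I\cap S_1$ is an endpoint of one of the $m_{3r}$ small gaps. Hence $|I|\le2m_{3r}+q\le3m_{3r}$, and the lemma applies by (1).

For accuracy, $S$ arises from a top-$k$ set by replacing $q$ items. The old and new scores all lie in $[h_{(k)}-r,\ h_{(k)}+2r+1]$, so each order statistic moves by at most $3r+1$. Sorting with noise of size at most $r$ adds at most $2r$ at each position. The total is $5r+1\le6r$. ∎

*Proof of Theorem 4.2.* By Fact 3.1 and Lemmas 4.5–4.8, Steps 1–4 are $(185\varepsilon,16\delta)$-DP. On every input, Step 5 changes the output with probability at most $3\delta$. This adds at most $3\delta(1+e^{185\varepsilon})$ to the second parameter.

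Running the algorithm with parameters $(\varepsilon/200,\delta/30)$ is therefore $(\varepsilon,\delta)$-DP. The substitution increases $L+\Gamma_h$ by a factor of at most $5$, so Lemma 4.5 gives $\hat\tau<\tau^*(h)$ for a suitable $c_1$. Step 5 guarantees $\mathcal E_\infty\le\hat\tau$. Time and space are bounded in Appendix B. ∎

## 5 Lower Bound

In this section we assume $\delta\le\varepsilon^2/(100k)$. All implied constants are absolute.

**Theorem 5.1.** Let $h$ be any histogram and $R\ge1$ any integer.

1. $\mathrm{OPT}_h(3R)=\Omega\big(\min(R,\Gamma_h(R)/\varepsilon)\big)$.
2. If $m_R\ge1$, then every $(\varepsilon,\delta)$-DP algorithm has loss $\Omega(\min(R,L/\varepsilon))$ with positive probability on some histogram within $\ell_\infty$ distance $3R$ of $h$.

**Corollary 5.2.** For every $h$ and every integer $R\ge1$:

1. $\min(R,\tau^*(h))=O(\mathrm{OPT}_h(3R)+L/\varepsilon)$.
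2. Either LocalPrune always returns the exact top-$k$ sequence of $h$, or every $(\varepsilon,\delta)$-DP algorithm has loss $\Omega(\tau^*(h))$ with positive probability on some histogram within distance $3\tau^*(h)$ of $h$.
3. Conversely, $\mathrm{OPT}_h(R)=O\big(\min(R,(L+\Gamma_h(3R))/\varepsilon)\big)$.

*Proof.* Every integer $1\le R'<\tau^*(h)$ satisfies $R'<c_1(L+\Gamma_h(R'))/\varepsilon$. For the first claim, apply Theorem 5.1(1) at $R'=\min(R,\tau^*-1)$.

For the second, take $R'=\tau^*-1$. If $m_{R'}=0$, only the exact sequence has loss at most $R'$, by Fact 3.5. Otherwise both parts of the theorem apply.

For the third, Lemma 4.4 gives $\Gamma_{h'}(R)\le\Gamma_h(3R)$ whenever $\|h'-h\|_\infty\le R$. Let $B=\lceil c_1(L+\Gamma_h(3R))/\varepsilon\rceil$. If $B\le R$, then $\tau^*(h')\le B$ for all such $h'$. Otherwise use $\mathrm{OPT}_h(R)\le2R$. ∎

To prove the theorem, we round nearby scores into ties and hide a hard instance inside the ties.

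Let $h^0$ be a histogram whose distinct scores differ by more than $2R$. A *class* is a maximal set of items with equal score in $h^0$. A class of $n$ items occupies $n$ consecutive ranks. For $y\in\{0,\dots,R\}^d$, put $y_j^*=(h^0+y)_{(j)}-h^0_{(j)}$. Then
$$\mathcal E(h^0+y,s)\ \ge\ y_j^*-y[s_j]\qquad\text{for all }s\text{ and all }j\in[k].\tag{2}$$
This is trivial if the loss exceeds $R$. Otherwise no position holds an item from a lower class than its own. By induction on the classes, every position then holds an item from its own class, which gives (2).

**Lemma 5.3.** Let $K\ge2$ be an integer. Let $Q\subseteq[k]$ be nonempty, and suppose it meets the ranks of each class of size $n$ in an initial segment of length at most $n/K$. Then every $(\varepsilon,\delta)$-DP algorithm has expected loss $\Omega\big(\min(R,\langle|Q|\rangle\ln K/\varepsilon)\big)$ on some $h^0+y$.

The proof, in Appendix A, adapts the fingerprinting arguments of Steinke and Ullman [SU16, SU17].

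*Proof of Theorem 5.1.* We may assume $m_R\ge1$, since otherwise $\Gamma_h(R)=0$. Obtain $h^0$ by rounding the scores of $h$ up to an integer grid of spacing $2R+1$. Every $h^0+y$ is then within $3R$ of $h$. We use two different offsets for the grid.

*Small gaps.* A gap of size at most $R$ becomes a tie for more than half of the offsets. So some offset turns at least $m_R/2$ of the first $k$ gaps into ties. A class with $n$ items and $p$ ranks in $[k]$ accounts for $\min(n-1,p)$ of these ties. Put its first $\min(\lfloor n/2\rfloor,p)$ ranks into $Q$. Then $|Q|\ge m_R/4$, and Lemma 5.3 with $K=2$ gives $\Omega(\min(R,\langle m_R\rangle/\varepsilon))$.

*Contested places.* If $a_R=0$ or $b_R<a_R$, the second term of $\Gamma_h(R)$ is $O(\langle m_R\rangle)$ and we are done. Otherwise choose $h_{(k)}+R$ as a grid point. The ranks $k-a_R+1,\dots,k+b_R$ then fall into one class. Apply Lemma 5.3 to the first $a_R$ ranks of this class, with $K=\lfloor1+b_R/a_R\rfloor$. This proves the first claim.

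For the second claim, use the first offset. Some class contains two items $i,i'$ and starts at a rank $j\le k$. Let $x=\min(R,\lfloor L/(4\varepsilon)\rfloor)\ge1$, and add $x$ votes either to $i$ or to $i'$. If the loss is always below $x$, then (2) forces $s_j=i$ in the first case and $s_j=i'$ in the second. Group privacy gives $1\le\delta e^{2x\varepsilon}/\varepsilon\le\sqrt\delta/\varepsilon<1$, a contradiction. ∎

## 6 Related Work

**Comparison with Joint and CDP-Peel.** The following example, verified in Appendix A, has small gaps spread evenly over a range. Its smallest gap is $1$, so a stability test on the whole ranking does not help.

**Claim 6.1.** Let $\varepsilon=1$, $\delta=k^{-2}$, $d=3k$ and $\gamma=\lceil k^{3/4}\rceil$. Let $h[j]=(d-j)\gamma+e_j$, where $e_j=0$ for odd $j$ and $e_{2i}=i\bmod\gamma$. As $k\to\infty$, LocalPrune has error $O(k^{1/4}\ln k)$. With probability $1-o(1)$, CDP-Peel has loss $\Omega(\sqrt{k\ln k})$, and Joint and FastJoint have loss $\Omega(k)$.

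Joint does offer pure privacy, and local optimality does not mean winning on every single histogram. In particular, exact ties do not hurt Joint, whereas $\Gamma$ counts them as small gaps.

**Adaptivity to Gaps.** The closest result is the large margin mechanism of Chaudhuri, Hsu and Song [CHS14], which selects one item. For $k=1$, Theorem 4.2 gives their type of bound, $O((\ln(1+b)+L)/\varepsilon)$. Step 1 and Case I of Lemma 4.7 follow their approach and the propose-test-release framework [DL09].

Zhu and Wang [ZW22] use one large gap to release an unordered set. Durfee and Rogers [DR19] restrict peeling to the leading candidates, but pay for every item returned. The principle of paying only for uncertain outcomes also underlies target charging [CL23], a general accounting technique. We know of no earlier constant-factor local characterization of ordered top-$k$ selection under approximate privacy.

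**Bounded Noise.** Dagan and Kur [DK22] show that independent bounded noise with a vanishing density answers $m$ queries with optimal $\ell_\infty$ error, unless $\delta$ is nearly exponentially small in $m$. The adaptive procedures of [GKM21, CLNSS23] remove this restriction. The $\ell_\infty$ mechanism of [SU16] instead uses a cube with a shared random radius.

Tapered noise combines a vanishing density with a shared radius. Its error rate is the known one. What we need beyond that is for the rate to hold for every $\delta$ and on every small set of coordinates, without knowing the set. The correction in Step 5 is from [CLNSS23].

**Utility Lower Bound.** The bounds of [BU17, SU16, SU17] concern worst-case inputs. Lemma 5.3 takes its Beta prior from [SU17] and its use of group privacy from [SU16]. The rounding argument places such instances near an arbitrary histogram.

## References

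- [AD20] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630.
- [BU17] M. Bafna, J. Ullman. The price of selection in differential privacy. COLT 2017.
- [CHS14] K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. NeurIPS 2014.
- [CL23] E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023.
- [CLNSS23] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS 2023.
- [DK22] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [DR19] D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS 2019.
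- [GDGK20] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.
- [GJMR22] J. Gillenwater, M. Joseph, A. Muñoz Medina, M. Ribero. A joint exponential mechanism for differentially private top-$k$. ICML 2022.
- [GKM21] B. Ghazi, R. Kumar, P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT 2021.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
- [SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.
- [WZ24] H. Wu, H. Zhang. Faster differentially private top-$k$ selection: A joint exponential mechanism with pruning. arXiv:2411.09552.
- [ZW22] Y. Zhu, Y.-X. Wang. Adaptive private-K-selection with adaptive K and application to multi-label PATE. AISTATS 2022.

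## Appendix A: Missing Proofs

*Proof of Fact 3.1.* For an event $E$, let $\phi(y)=\min(1,e^{\varepsilon_2}\Pr[(y,W'_y)\in E])$. Then $\Pr[(Y,W_Y)\in E]\le\mathbb E\phi(Y)+\delta_2+\delta_3$. Since $0\le\phi\le1$, integrating over its level sets gives $\mathbb E\phi(Y)\le e^{\varepsilon_1}\mathbb E\phi(Y')+\delta_1$. ∎

*Proof of Fact 3.3.* The density of $\xi$ is at most $e^{L/\rho}$ times that of $\xi+v$, except on an interval of length at most one at an end of its support. There the density is at most $\frac{e\delta}{2(1-\delta)}\cdot\frac L\rho\le3\delta L/\rho$. ∎

*Proof of Lemma 5.3.* Let $A=|Q|$. We generate a random $y$ from $N$ *coalitions*, each consisting of $g$ identical voters. Each case below specifies positive integers $g_0,N_0$ with $g_0N_0=\Omega(\langle A\rangle\ln K/\varepsilon)$. We take $g=\min(g_0,R)$ and $N=\min(N_0,\lfloor R/g\rfloor)$, so that
$$\tfrac12\min(R,g_0N_0)\le gN\le R.$$
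It then suffices to show that the expected loss is $\Omega(gN)$. Let $A_0=1200^2$.

*Case I: $A\le A_0$.* Take $g_0=\lfloor1/\varepsilon\rfloor$ and $N_0=\lfloor\log_2K\rfloor$. Let $j\in Q$ be the first rank of a class. This class has at least $K$ items. Label all $d$ items by strings in $\{0,1\}^N$ so that every string occurs in this class.

Draw $z\in\{0,1\}^N$ uniformly. Coalition $\nu$ votes for the items whose label agrees with $z$ in bit $\nu$. By (2), the loss is at least $g$ times the Hamming distance between $z$ and the label of $s_j$.

Without coalition $\nu$, the output is independent of $z_\nu$ and gets that bit wrong with probability $1/2$. By group privacy, the actual output gets it wrong with probability at least $(1/2-e\delta/\varepsilon)/e\ge1/6$. So the expected loss is at least $gN/6$.

*Case II: $A>A_0$.* Define
$$\mu=\min(A/A_0,\,L/2),\qquad\theta=\sqrt{A/(A_0\mu)},\qquad\alpha=\log_2K.$$
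All three are at least $1$. Take $g_0=\lfloor\mu/\varepsilon\rfloor$ and $N_0=\lfloor2\alpha\theta\rfloor$. Their product is $\Omega(\alpha\sqrt{A\mu}/\varepsilon)$, as required.

Draw $P_i\sim\mathrm{Beta}(\alpha,\alpha)$ independently for all items. Given $P$, draw independent votes $B_{\nu i}\sim\mathrm{Bernoulli}(P_i)$. Let $Y_i=\sum_\nu B_{\nu i}$ and $y=gY$. With $S=\{s_j:j\in Q\}$, inequality (2) gives
$$A\cdot\mathbb E\,\mathcal E\ \ge\ \mathbb E\sum_{j\in Q}y_j^*-g\,\mathbb E\sum_{i\in S}Y_i.\tag{3}$$

*The first term.* The Beta density at $p$ is at least $(4p(1-p))^{\alpha-1}$, which is at least $2/K$ on $[0.75,0.85]$. Hence $\Pr[P_i\ge3/4]\ge0.2/K$. Considering the event that $P_1\le1/2$ while another of $K$ values is at least $3/4$, we get
$$\mathbb E\max_{i\le K}P_i\ \ge\ \mathbb EP_1+\tfrac14\cdot\tfrac12\,(1-e^{-0.1})\ \ge\ 0.51.$$
Assign to each rank in $Q$ its own block of $K$ items from its class, and pick the item with the largest $P_i$ in each block. The ranks of $Q$ hold the best items of each class, so they do at least as well as these picks. Thus $\mathbb E\sum_{j\in Q}y_j^*\ge0.51\,gNA$.

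*The second term.* Let $T_\nu=\sum_{i\in S}(B_{\nu i}-P_i)$. If coalition $\nu$ is removed from the input, then $S$ is independent of its votes given $P$. Hoeffding's inequality then bounds the probability of $T_\nu>x$ by $e^{-2x^2/A}$. Since $\delta e^\mu/\varepsilon\le\sqrt\delta/\varepsilon\le1/\sqrt A$, group privacy gives, for the actual output,
$$\Pr[T_\nu>x]\le\min\big(1,e^{\mu-2x^2/A}\big)+1/\sqrt A.$$
Integrating over $x\in[0,A]$,
$$\mathbb ET_\nu\le\sqrt{A\mu/2}+\sqrt{\pi A/8}+\sqrt A\le3\sqrt{A\mu}.$$
Given all votes, $S$ is independent of $P$, and $P_i$ has mean $(\alpha+Y_i)/(2\alpha+N)$. Therefore
$$\mathbb E\sum_{i\in S}\Big(Y_i-\frac N2\Big)=\Big(1+\frac N{2\alpha}\Big)\sum_\nu\mathbb ET_\nu\le2\theta\cdot3N\sqrt{A\mu}=\frac{NA}{200}.$$
Substituting both estimates into (3) gives $\mathbb E\,\mathcal E\ge gN/200$. ∎

*Proof of Claim 6.1.* The even gaps are at least $\gamma$, and the odd gaps cycle through the values $1,\dots,\gamma$. For integers $R<\gamma$ we therefore have $m_R\le2kR/\gamma$ and $a_R,b_R\le1$. Hence $\Gamma_h(R)\le\sqrt{2kRL/\gamma}+3$, which gives $\tau^*=O(kL/\gamma)=O(k^{1/4}\ln k)$.

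For $r\le k$, each factor in Fact 3.5 lies between $r/\gamma-1$ and $r/\gamma+2$. For large $k$, sequences of loss at most $k$ thus outnumber those of loss at most $k/3$ by a factor of at least $2^k$. Under both Joint and FastJoint, all these sequences have weights in $[e^{-k/2},1]$. So the loss is at most $k/3$ with probability at most $2^{-k}e^{k/2}=o(1)$.

CDP-Peel sorts the scores after adding independent Gumbel noise of scale $\sigma=\Theta(\sqrt{k\ln k})$ [DR19]. The number of odd $j\le k$ whose gap lies in $[\sigma,2\sigma]$ tends to infinity. Each such pair $(j,j+1)$ is inverted independently with probability at least $1/(1+e^2)$. After an inversion, one of the first $j$ positions holds a score of at most $h_{(j+1)}$, so the loss is at least $\sigma$. ∎

## Appendix B: Implementation Details

We count real arithmetic, elementary functions and uniform random draws at unit cost. Sort the scores once, in $O(d\log d)$ time.

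*Threshold.* Each evaluation of $\Gamma_h$ takes $O(d)$ time. Since $\Gamma_h=O(d)$, Step 1 ends after $O(\log d)$ rounds.

*Noise.* Given the cutoff $t$, a coordinate of $\mathrm{Taper}(w)$ is a random sign times $w-U^{1/3}$, with $U$ uniform on $[t^3,w^3]$.

*Contested places.* In Case I we use the two-step sampling framework of [WZ24]. Group the subsets by their last item in the sorted order of $V$. The $i$-th group has $\binom{i-1}{q-1}$ subsets of equal weight, and consecutive binomial coefficients are computed in constant time. Sample a group, and then a uniform subset from it. In Case II, Lemma 4.5 gives $\varepsilon r=O(L+d)$, so $J=O(d)$, and the $z_j$ are read from the sorted order.

The remaining work consists of linear scans and at most two more sorts. The total is $O(d\log d)$ time and $O(d)$ space.
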